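# Convexification of Smooth Separable Problems: Convergence with Two Linear Constraints in General Position, but Not with Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convexification procedure of Bertsekas converges near a local minimum that satisfies second-order sufficiency conditions. We ask how far these conditions can be removed when the objective is separable, the variables are scalars in compact intervals, and the coupling constraints are linear equations. Suppose that the objective is infinitely differentiable, the constraint matrix is in general position, and there are at most two constraints or at most two degrees of freedom. We show that, for any fixed parameter that makes the subproblems strongly convex, the steepest descent form of the procedure converges from every starting point, and every local minimum is stable. No growth or Łojasiewicz condition is assumed. Examples show that this statement fails with three constraints, with three degrees of freedom, with any finite order of differentiability, and with one nonlinear constraint. For two constraints, we determine all matrices for which it holds.

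**Key Words.** Convexification procedures, decomposition methods, degenerate minima, local conjugate functions, ridge functions, counterexamples.

## 1. Introduction

The subject of this paper is the separable problem

$$\text{minimize } f(x)=\sum_{i=1}^n f_i(\xi_i),\qquad\text{subject to } Ax=b,\quad \xi_i\in I_i,\ i=1,\dots,n. \tag{1}$$

Here $x=(\xi_1,\dots,\xi_n)$, each $I_i$ is a compact interval (possibly a point), and $A$ is an $m\times n$ matrix of rank $m$ with columns $a_i$. The feasible set $X$ is assumed nonempty.

Price decomposition (Ref. 1) need not apply to (1) when the $f_i$ are nonconvex. Bertsekas (Ref. 2) proposed to work instead with

$$\varphi_c(y)=\min_{x\in X}\{f(x)+(1/2c)|y-x|^2\}. \tag{2}$$

The problem in (2) is separable, and it is convex for small $c$. If $x_k$ solves it for $y=y_k$ and $c=c_k$, then steepest descent on $\varphi_c$ reads

$$y_{k+1}=y_k-(\alpha_k/c_k)(y_k-x_k). \tag{3}$$

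By Proposition 2.1 of Ref. 2, iterates that start near a local minimum remain near it and converge, provided that linear independence, strict complementarity, and second-order sufficiency hold there.

Later work on proximal methods has replaced these hypotheses by analyticity or a Kurdyka–Łojasiewicz inequality (Refs. 3, 4), or by local forms of convexity (Ref. 5). For general objectives, some such hypothesis is needed. Already in the plane, there are $C^\infty$ functions with nonconvergent gradient trajectories (Refs. 6, 7) and with unstable local minima (Ref. 8). These examples do not have the separable structure for which (3) was designed.

That separability can replace analyticity was shown by Pego (Ref. 9). He proved convergence of the gradient flow of a sum of copies of one function, with the total mass conserved. Park and Pego (Ref. 10) simplified and completed the proof, for a derivative that is locally Lipschitz and piecewise $C^1$. They also gave counterexamples with infinitely many variables. These results, which concern a single constraint, are the closest to ours that we know.

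We show here that a different mechanism gives convergence with two constraints, and we construct examples that show where it stops. Near a continuum of stationary points, the local conjugates of Ref. 2 lead to a dual function of two prices which is a sum of functions of linear forms. For $C^\infty$ data, such a function either satisfies a Łojasiewicz inequality somewhere on the continuum or is locally invariant under translation along it. In both cases the iterates cannot travel along the continuum. A single pair of parallel columns can defeat this mechanism. With three constraints, it can fail even in general position.

We use a dot for the inner product and a prime for the derivative of a function of one variable. *Smooth* means $C^\infty$, and a problem is smooth if each $f_i$ is. The matrix $A$ is in *general position* if every $m$ of its columns are independent. A *column line* is the line spanned by a nonzero column. The letter $C$ denotes positive constants that may change between occurrences.

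## 2. Convergence Analysis

The following assumptions are in force throughout.

**Assumption 2.1.** Each $f_i$ is continuous on $I_i$, and $f_i(\xi)+(\rho/2)\xi^2$ is convex on $I_i$, for some $\rho\ge0$.

**Assumption 2.2.** For fixed $0<\gamma_1\le\gamma_2$ and $0<\delta\le1$, we have
$$\gamma_1\le c_k\le\gamma_2,\qquad \delta c_k\le\alpha_k\le(2-\delta)c_k .$$
Furthermore, $c_{k+1}\ge c_k$ unless $\alpha_k=c_k$.

Every smooth problem satisfies Assumption 2.1. The last requirement of Assumption 2.2 is not made in Ref. 2. It holds if $c_k$ is constant, and also if $\alpha_k=c_k$ for all $k$.

A sequence generated by (3) under Assumption 2.2 is called a *run*. A point $z\in X$ is *stationary* if no feasible direction at $z$ has a negative directional derivative. A local minimum $x^*$ is *stable* if, for every $\epsilon>0$, all runs that start sufficiently near $x^*$ satisfy $|y_k-x^*|\le\epsilon$ for all $k$.

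**Proposition 2.1.** Let $\rho\gamma_2<1$, and suppose that one of the following holds:

(i) $m\le1$ or $n-m\le1$;

(ii) the problem is smooth and $n-m=2$;

(iii) the problem is smooth, $m=2$, and either no two nonzero columns of $A$ are parallel or $A$ has at most three column lines.

Then, for every run, $\{x_k\}$ and $\{y_k\}$ converge to the same stationary point. Furthermore, every local minimum is stable.

To state the negative results, we call a problem *oscillatory* if it has the following two properties.

- Its stationary points are all global minima, and they form an arc.
- For all $\gamma_1,\gamma_2,\delta$, there is an open set of starting points, whose closure contains the arc, from which every run has the whole arc as its set of cluster points.

In this definition $\gamma_2$ may be large, and $x_k$ may be any global minimizer in (2). An oscillatory problem has no stable minimum.

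**Proposition 2.2.** (i) Let $A$ be any $2\times n$ matrix with two parallel nonzero columns. If $A$ has at least four column lines, some smooth problem (1) with matrix $A$ has an unstable global minimum. If $A$ has at least five, some smooth problem with matrix $A$ is oscillatory.

(ii) There are smooth oscillatory problems (1), with $A$ in general position, for $m=3$, $n=18$, and for $n-m=3$, $n=15$.

(iii) There is a smooth oscillatory problem in three variables in which $Ax=b$ is replaced by one smooth separable equation with nonvanishing gradient.

**Proposition 2.3.** Let $q\ge2$ be even and $n=q+2$. For $m=2$, and also for $n-m=2$, there is a problem (1) with $A$ in general position such that each $f_i$ has a Lipschitz continuous derivative of order $q-1$, and some global minimum is unstable whenever $\rho\gamma_2<1$.

Proposition 2.1(iii) and Proposition 2.2(i) together cover all matrices of rank two. Thus *the condition on $A$ in Proposition 2.1(iii) is necessary and sufficient for the conclusion to hold for all smooth problems*. Proposition 2.3 with $q=2$ shows that the number one in Proposition 2.1(i) cannot be raised. For larger $q$, it shows that no finite order of differentiability suffices in parts (ii) and (iii).

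The case $m=1$ of Proposition 2.1 is a discrete and nonsmooth version of Pego's theorem, and its proof follows the plan of Ref. 10. We need it for part (iii).

We claim no rate of convergence, and we do not treat the Newton iteration of Ref. 2. For matrices with a parallel pair and exactly four column lines, we show that stability fails, but we do not decide whether convergence can fail as well.

Proposition 2.1 is proved in Section 3, and the other two in Section 4. A result on functions of two variables is deferred to the Appendix.

## 3. Proof of Convergence

For a given run, put
$$V_k=\varphi_{c_k}(y_k),\qquad r_k=|y_k-x_k|,\qquad u_k=(y_k-x_k)/c_k .$$
Then $y_{k+1}=y_k-\alpha_ku_k$ and $|y_{k+1}-x_k|=|1-\alpha_k/c_k|\,r_k$. Using $x_k$ as a trial point in the definition of $V_{k+1}$, we obtain from Assumption 2.2

$$V_k-V_{k+1}\ge(\delta/2\gamma_2)r_k^2,\qquad |x_{k+1}-x_k|\le r_k+r_{k+1}. \tag{4}$$

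These inequalities require no convexity. In the rest of this section, $\rho\gamma_2<1$. Optimality of $x_k$ gives

$$f(x)\ge f(x_k)+u_k\cdot(x-x_k)-(\rho/2)|x-x_k|^2,\qquad\forall x\in X. \tag{5}$$

**Definition 3.1.** A *drift* is a sequence of runs, each with an integer $N\ge0$, such that along the sequence $V_0$ and $V_{N+1}$ tend to the same number $v$, and the sets $\{x_0,\dots,x_N\}$ converge in the Hausdorff metric to a compact set $K$ with more than one point.

Statements about the iterates of a drift refer to $0\le k\le N$ and to all sufficiently late runs. Constants and limits are uniform in $k$. By (4),
$$\sum_{k\le N}r_k^2\to0 .$$
Hence $K$ is connected, $f=v$ on $K$, and by (5) all points of $K$ are stationary. The projection $K_i$ of $K$ on the $i$th axis is an interval.

We shall often *localize* a drift at a point $z\in K$. In each run, take an iterate nearest to $z$, and follow the run forward or backward until it first leaves a small ball about $z$. A subsequence of these pieces is again a drift. Its limit set contains $z$, is contained in $K$, and is as small as we please. We continue to call it $K$.

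One choice of $z$ is particularly useful. Take $z$ so that
$$M=\{i\mid z_i\in\operatorname{int}K_i\} \tag{6}$$
has as many elements as possible. At points of $K$ near $z$, the coordinates in $M$ stay interior. By maximality, the others stay at endpoints of the $K_i$. Thus, after localization at $z$, *the coordinates outside $M$ are constant on $K$*. This device is taken from Ref. 10.

**Lemma 3.1.** If there is no drift, the conclusions of Proposition 2.1 hold.

**Proof.** By compactness, for every $\epsilon>0$ there is an $\eta>0$ such that, for every run and every $k$,
$$V_0-V_{k+1}\le\eta\quad\text{implies}\quad|x_k-x_0|\le\epsilon. \tag{7}$$
The tail of a run is a run, and $\{V_k\}$ converges. So $\{x_k\}$ is a Cauchy sequence. Since $r_k\to0$, its limit is stationary and is also the limit of $\{y_k\}$.

Let $x^*$ be a local minimum. It solves the problem in (2) for $y=x^*$, and strong convexity gives $|x_k-x^*|\le C|y_k-x^*|$. It follows that $|x_{k+1}-x^*|\le C|y_k-x^*|$. For small $\epsilon$, the inequality $|y_k-x^*|\le3\epsilon$ therefore implies $V_{k+1}\ge f(x^*)$, and hence
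$$V_0-V_{k+1}\le|y_0-x^*|^2/2\gamma_1 .$$
If $y_0$ is close enough to $x^*$, then (4) and (7) show that $r_k$, $|x_k-x_0|$, and $|x_0-x^*|$ are all at most $\epsilon$. Thus $|y_{k+1}-x^*|\le3\epsilon$, and stability follows by induction. □

The next lemma is the classical argument of Łojasiewicz (compare Ref. 3), applied to a subset of the indices.

**Lemma 3.2.** Fix $C>0$ and $1<\kappa\le2$. Along a drift, the sum of $r_k$ over those $k$ for which
$$|f(x_k)-v|\le Cr_k^\kappa \tag{8}$$
tends to zero. In particular, (8) cannot hold for all iterates of a drift.

**Proof.** Let $k$ satisfy (8). On the subinterval $[V_k-(\delta/2\gamma_2)r_k^2,\,V_k]$ of $[V_{k+1},V_k]$, we have $|s-v|\le Cr_k^\kappa$. Therefore
$$r_k\le C\int_{V_{k+1}}^{V_k}|s-v|^{-1/\kappa}\,ds .$$
The integral over $[V_{N+1},V_0]$ tends to zero. If (8) held for all $k$, then by (4) the set $K$ would be a point. □

**Lemma 3.3.** In a drift, some $f_i$ is not affine on $K_i$.

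**Proof.** Suppose the contrary, and localize as in (6). Let $\nu$ be the difference of two distinct points of the new set $K$. Then $A\nu=0$, the support of $\nu$ lies in $M$, and $f$ is constant on a feasible segment centered at $x_k$ with direction $\nu$. By (5), $\nu\cdot u_k=0$. Thus $\nu\cdot y_k$ is constant in each run, and $\nu\cdot x$ is constant on $K$. This contradicts the choice of $\nu$. □

We now exclude drifts in each case of Proposition 2.1.

**At Most Two Degrees of Freedom.** If $X$ is a point, there is no drift. If $X$ is a segment with direction $\nu$, then so is $K$, and $f$ is constant on $K$. After localization at a relative interior point of $K$, we have $\nu\cdot u_k=0$, which is impossible as in Lemma 3.3.

Let $X$ be a two-dimensional polygon, and let the problem be smooth. The restriction $F$ of $f-v$ to the plane of $X$ is a ridge sum in the sense of the Appendix. After localization, $K$ lies either in the interior of $X$ or in the relative interior of an edge. In the second case, we localize once more, at a relative interior point of $K$. Then every iterate that lies on the edge has $f(x_k)=v$.

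Apply Proposition 5.1 to $F$ and $K$, and localize at the point that it provides. Interior iterates satisfy $|\nabla F(x_k)|\le|u_k|$, so alternative (a) gives (8) for all $k$. Under alternative (b), $K$ lies on a line with direction $\nu$, which is parallel to the edge if there is one, and $\nu\cdot u_k=0$ for all $k$. Both are impossible. This proves part (ii), and part (i) for $n-m\le1$.

A variable with $a_i=0$ forms a problem of its own. The value $V_k$ splits accordingly into nonincreasing parts, so a drift yields a drift of one of the parts. Problems in one variable have just been treated. This settles $m=0$, and we assume from now on that all columns are nonzero.

**One Constraint.** Write the constraint as $a\cdot x=b$, and suppose that there is a drift. Let $\partial f_i(\xi)$ be the set of $g$ such that
$$f_i(\zeta)\ge f_i(\xi)+g(\zeta-\xi)-(\rho/2)(\zeta-\xi)^2,\qquad\forall\zeta\in I_i. \tag{9}$$
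For given $c$, let $P_i(w)$ minimize $f_i(\xi)+(\xi-w)^2/2c$ over $I_i$. The function $P_i$ is Lipschitz and nondecreasing, and its limits are the endpoints of $I_i$.

The multipliers of the problem in (2) are the roots $\lambda$ of
$$\sum_i a_iP_i(y_i-ca_i\lambda)=b .$$
The left side is continuous and nonincreasing in $\lambda$. A root exists, because $X$ has more than one point. A root $\lambda_k$ at iteration $k$ satisfies $u_{k,i}-a_i\lambda_k\in\partial f_i(x_{k,i})$.

For $c=c_{k+1}$, the number $\lambda_k$ is a root at $y=x_k+cu_k$, which is within $Cr_k$ of $y_{k+1}$. By monotonicity of each term, we can therefore choose the roots successively so that
$$|\lambda_{k+1}-\lambda_k|\le Cr_k. \tag{10}$$

The $\lambda_k$ are bounded. Indeed, for each $k$ there is a $z\in K$ whose distance from $x_k$ is bounded away from zero. The numbers $a_i(z_i-x_{k,i})$ sum to zero, so one of them is at least $1/C$ and another is at most $-1/C$. By (9), $-\lambda_ka_i(z_i-x_{k,i})\le C$ for every $i$.

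Pass to a subsequence of runs along which $\min_k\lambda_k\to\lambda^-$ and $\max_k\lambda_k\to\lambda^+$. If $\lambda^-=\lambda^+$, then $-a_i\lambda^-\in\partial f_i(\xi)$ for all $\xi\in K_i$. Each $f_i$ is then affine on $K_i$, contrary to Lemma 3.3. Hence $\lambda^-<\lambda^+$.

We claim that for almost every $\lambda$ there is an integer $L$ with the following property: if $x\in X$ and $u_i-a_i\lambda\in\partial f_i(\xi_i)$ for all $i$, then
$$|u|+|f(x)-v|\le1/L\quad\text{implies}\quad|f(x)-v|\le L|u|^2. \tag{11}$$

To see this, fix $c=\gamma_1$ and put $G_i(w)=(w-P_i(w))/c$. The graph of $\partial f_i$ is $\{(P_i(w),G_i(w))\mid w\in R\}$. The Lipschitz function $G_i$ maps the points at which it has no derivative, or a zero derivative, to a null set. For $g$ outside this set, $G_i^{-1}(g)$ is compact and discrete, hence finite. Since $G_i(w)-w/c$ is bounded, we also have
$$\operatorname{dist}(w,G_i^{-1}(g))\le C|G_i(w)-g|,\qquad\forall w,$$
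with $C$ depending on $g$.

Thus, for almost every $\lambda$, each $x$ as in the claim is within $C|u|$ of one of finitely many points $z$ with $-a_i\lambda\in\partial f_i(z_i)$ for all $i$. Applying (9) at $x$ and at $z$ gives
$$|f(x)-f(z)-\lambda(a\cdot z-b)|\le C|u|^2 .$$
If $|u|$ and $|f(x)-v|$ are small enough, the value $f(z)+\lambda(a\cdot z-b)$, which belongs to a finite set, must equal $v$. This proves the claim.

Consequently, for some fixed $L$, property (11) holds on a set of positive outer measure in a compact subinterval of $(\lambda^-,\lambda^+)$. In every late run, each $\lambda$ in this set lies between some $\lambda_k$ and $\lambda_{k+1}$. By (10) and (11), with $u=u_k+(\lambda-\lambda_k)a$, this index $k$ satisfies (8) with $\kappa=2$ and a fixed constant. By (10) and Lemma 3.2, the intervals between $\lambda_k$ and $\lambda_{k+1}$ for such indices have total length tending to zero. This contradiction completes the proof of part (i).

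**Two Constraints.** Suppose that a problem as in part (iii) has a drift. Localize as in (6). Each variable is then either *free*, meaning interior to $I_i$ throughout $K$, or constant on $K$ and equal to an endpoint of $I_i$.

*Step 1. The free columns span $R^2$.* Otherwise, $a_i=\beta_ia$ for all free $i$ and some vector $a$. By stationarity, there is a continuous function $\pi$ on $K$ with $f_i'(z_i)=-\beta_i\pi(z)$ for all free $i$. By Lemma 3.3, $\pi$ is not constant.

Consider the displacements $d$ of the other variables that point into their intervals and satisfy $\sum d_ia_i=\sigma(d)a$ for some scalar $\sigma(d)$. They form a finitely generated cone. Extend $d$ to a vector $\hat d$ with $A\hat d=0$ by adjusting one chosen free variable. Then
$$0\le\nabla f(z)\cdot\hat d=g\cdot d+\pi(z)\sigma(d),\qquad z\in K,$$
where $g$ does not depend on $z$. Localize at a point where $\pi$ takes a value interior to its range. For each generator $d$ with $\sigma(d)\ne0$, we then have $\nabla f(x_k)\cdot\hat d\ge1/C$.

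The displacement of the nonfree coordinates of $x_k$ from their endpoints is a nonnegative combination of generators. If $d$ has a positive coefficient in it, then $-\hat d$ is a feasible direction at $x_k$, so that $\nabla f(x_k)\cdot\hat d\le u_k\cdot\hat d$. Since $u_k\to0$, this forces $\sigma(d)=0$.

Hence the free coordinates of all iterates satisfy one fixed linear equation, and they follow (3) for a problem with that single constraint. The values $V_k$ of this problem tend uniformly to a constant. After dropping the last index, we have a drift for it, contrary to part (i).

*Step 2. The local dual function.* Let $\lambda_k\in R^2$ be a multiplier of the problem in (2). Whenever $x_{k,i}$ is interior to $I_i$,
$$u_{k,i}=f_i'(x_{k,i})+a_i\cdot\lambda_k. \tag{12}$$
Using two independent free columns, we obtain $\lambda_k=\Lambda(x_k)+O(r_k)$ with $\Lambda$ smooth. In particular,
$$|\lambda_{k+1}-\lambda_k|\le C(r_k+r_{k+1}). \tag{13}$$
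For $z\in K$, the vector $\Lambda(z)$ is the multiplier at $z$. By Lemma 3.3, the connected set $\Gamma=\Lambda(K)$ has more than one point, and this remains true after any localization.

Call an index $i$ *regular* at $z\in K$ in any of the following cases:

- $i$ is free and $f_i''(z_i)\ne0$;
- $i$ is not free and $f_i'(z_i)+a_i\cdot\Lambda(z)\ne0$;
- $I_i$ is a point.

Regularity is an open condition on $K$. If $a_i\cdot\Lambda$ is not constant on $K$, then $i$ is regular at some point of $K$. Localize at a point $z$ with the largest number of regular indices. The set $J$ of irregular indices is then the same throughout $K$, and $a_i\cdot\lambda$ is constant on $\Gamma$ for $i\in J$. Therefore *the columns $a_i$, $i\in J$, are parallel*.

For a free regular index, let $X_i(\eta)$ be the solution of $f_i'(\xi)+\eta=0$ near $z_i$. For the other regular indices, put $X_i\equiv z_i$; for these, $x_{k,i}=z_i$. Define
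$$p_i(\eta)=f_i(X_i(\eta))+\eta X_i(\eta),\qquad Q(\lambda)=\sum_{i\notin J}p_i(a_i\cdot\lambda)-b\cdot\lambda .$$
Up to signs, $p_i$ is the local conjugate of Ref. 2, except that we also allow $f_i''<0$. It is smooth, and $p_i'=X_i$.

For free regular $i$, equation (12) says that $x_{k,i}=X_i(a_i\cdot\lambda_k-u_{k,i})$. Taylor's formula and $Ax_k=b$ now give

$$f(x_k)=Q(\lambda_k)+\sum_{i\in J}\big[f_i(x_{k,i})+(a_i\cdot\lambda_k)x_{k,i}\big]+O(r_k^2), \tag{14}$$

$$\nabla Q(\lambda_k)=-\sum_{i\in J}x_{k,i}\,a_i+O(r_k). \tag{15}$$

If $J$ is nonempty, then $\Gamma$ is a segment. If $J$ is empty, apply Proposition 5.1 to $Q-v$ and $\Gamma$. Alternative (a) is excluded by (14), (15), and Lemma 3.2. So, after localization, $\Gamma$ is again a segment, and the derivative of $Q$ in its direction vanishes near it.

In either case, introduce coordinates
$$\lambda=\bar\lambda+\theta\nu+\mu\hat\nu,$$
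with $\Gamma$ on the axis $\mu=0$, and let $(\theta_k,\mu_k)$ correspond to $\lambda_k$. We have $a_i\cdot\nu=0$ for $i\in J$, so (15) gives $Q_\theta=0$ on $\Gamma$. After localization at a point mapped to the relative interior of $\Gamma$, we have $Q_\theta(\theta,0)=0$ for all $\theta$ under consideration.

For regular $i$,
$$X_i'(a_i\cdot\lambda_k)u_{k,i}=X_i(a_i\cdot\lambda_k)-x_{k,i}+O(r_k^2).$$
Multiplying by $a_i\cdot\nu$ and summing, we obtain
$$\sum_{i\notin J}(a_i\cdot\nu)X_i'(a_i\cdot\lambda_k)\,u_{k,i}=Q_\theta(\lambda_k)+O(r_k^2). \tag{16}$$

*Step 3. Two cases with a conserved quantity.* Here we exclude the following possibilities:

(A) $Q_\theta$ vanishes identically near some point of $\Gamma$;

(B) $Q_{\theta\mu}\ne0$ at some point of $\Gamma$.

In each case, we localize at such a point. We shall find a linear map $\Pi$, a smooth map $\Xi(\theta,\zeta)$ with $\Xi_\theta\ne0$, and scalars $\zeta_k$ tending uniformly to a constant, such that $\omega_k=(\theta_k,\zeta_k)$ satisfies

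$$\Pi x_k=\Xi(\omega_k)+O(r_k),\quad \Xi_\theta(\omega_k)\cdot\Pi u_k=O(r_k^2),\quad|\omega_{k+1}-\omega_k|\le C(r_k+r_{k+1}). \tag{17}$$

In case (A), let $\Pi$ select the regular coordinates, and take $\zeta=\mu$ and $\Xi_i=X_i(a_i\cdot\lambda)$. Then (17) follows from (13) and (16). Some free column has $a_i\cdot\nu\ne0$. Its index is regular and $X_i'\neq0$, so $\Xi_\theta\ne0$.

In case (B), localize further as in (6), and put $\beta_i=a_i\cdot\hat\nu$. By (15),
$$\sum_{i\in J}\beta_iz_i=-Q_\mu(\Lambda(z)),\qquad z\in K .$$
The right side is not constant, so $M\cap J$ is nonempty. Scale $\hat\nu$ so that $\sum_{M\cap J}\beta_i^2=1$, and put $\ell(x)=\sum_{M\cap J}\beta_i\xi_i$.

For $i\in M\cap J$, we have $f_i'=-a_i\cdot\bar\lambda$ near the iterates, and (12) gives $u_{k,i}=\beta_i\mu_k$. Thus $\ell(u_k)=\mu_k=O(r_k)$, and
$$Q_\theta(\lambda_k)=Q_{\theta\mu}(\theta_k,0)\,\ell(u_k)+O(r_k^2). \tag{18}$$
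Let $\Pi x$ consist of the regular coordinates and $\ell(x)$. Let the corresponding components of $\Xi$ be $X_i(a_i\cdot(\bar\lambda+\theta\nu))$ and $\zeta-Q_\mu(\theta,0)$, and put $\zeta_k=\ell(x_k)+Q_\mu(\theta_k,0)$. The coordinates in $J\setminus M$ are constant on $K$, so $\zeta_k$ tends to a constant. Now (17) follows from (4), (13), (16), and (18), and $\Xi_\theta\ne0$ as before.

In both cases, the form
$$\Xi_\theta\cdot d\Xi=|\Xi_\theta|^2d\theta+(\Xi_\theta\cdot\Xi_\zeta)\,d\zeta$$
is a nonvanishing form in two variables, so it has a local integrating factor. After localization, there are therefore smooth functions $H$ and $h>0$ with $dH=h\,\Xi_\theta\cdot d\Xi$. Put
$$T_k=h(\omega_k)\Xi_\theta(\omega_k),\qquad e_k=\Pi y_k-\Xi(\omega_k)=O(r_k).$$
Since $\Pi y_{k+1}-\Pi y_k=-\alpha_k\Pi u_k$, we obtain from (17)
$$H(\omega_{k+1})-H(\omega_k)=T_k\cdot(e_k-e_{k+1})+O(r_k^2+r_{k+1}^2).$$
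Hence $H(\omega_k)+T_k\cdot e_k$ changes by $O(r_k^2+r_{k+1}^2)$ in one step, and its total change in a run tends to zero. As $\zeta_k$ tends to a constant and $H_\theta>0$, the set $\Gamma$ is a point. This is a contradiction.

*Step 4. The remaining case.* We are left with the case where (A) fails and $Q_\theta=Q_{\theta\mu}=0$ on $\Gamma$. By Step 2, $J$ is nonempty. Only now do we use the hypothesis on the matrix.

Suppose that there are at most three column lines. One of them is orthogonal to $\nu$, so
$$Q_\theta=h_1(\theta+\tau_1\mu)+h_2(\theta+\tau_2\mu),\qquad\tau_1\ne\tau_2,$$
for some smooth $h_1,h_2$. On $\Gamma$, we have $h_1'+h_2'=0$ and $\tau_1h_1'+\tau_2h_2'=0$. Both functions are thus constant on an interval, and (A) holds, which is a contradiction.

Suppose instead that no two columns are parallel. Then $J$ has one element, say $J=\{1\}$, and we may take $a_1\cdot\hat\nu=1$. Since $\nabla Q$ is constant on $\Gamma$, equation (15) shows that the first coordinate has a constant value $\bar\xi$ on $K$. Irregularity gives $f_1'(\bar\xi)+a_1\cdot\bar\lambda=0$. By (14) and (15), the ridge sum
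$$F_0(\lambda)=Q(\lambda)+f_1(\bar\xi)+(a_1\cdot\lambda)\bar\xi-v$$
vanishes on $\Gamma$ together with its gradient. Localize again in the relative interior of $\Gamma$, so that $F_0=O(\mu^2)$ and $\nabla F_0=O(|\mu|)$.

Put $d_k=x_{k,1}-\bar\xi$, so that $d_k\to0$. If $d_k\ne0$, then (12) holds for $i=1$. There are three kinds of iterates.

- If $d_k=0$, then $f(x_k)-v=F_0(\lambda_k)+O(r_k^2)$ and $\nabla F_0(\lambda_k)=O(r_k)$.
- If $d_k\ne0$ and $f_1''(\bar\xi)\ne0$, the same relations hold for $F_1=Q+p_1(a_1\cdot\lambda)-v$, where $p_1$ is defined as for a free regular index. This ridge sum also vanishes on $\Gamma$.
- If $d_k\ne0$ and $f_1''(\bar\xi)=0$, then (12) gives $\mu_k=O(d_k^2+r_k)$, and (15) gives $d_k=O(|\mu_k|+r_k)$. So both are $O(r_k)$, and (14) yields $f(x_k)-v=O(r_k^2)$.

The derivative of $F_0$ and of $F_1$ with respect to $\theta$ is $Q_\theta$. Since (A) fails, alternative (b) of Proposition 5.1 is impossible for either function. Apply that proposition to $F_0$ and localize, and do the same for $F_1$ if it is defined. Then (8) holds for all iterates, contrary to Lemma 3.2. The proof of Proposition 2.1 is complete. □

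## 4. Examples

In the examples, a variable $t$ decreases slowly to zero and meets a sequence of barriers. Each barrier can be passed only when another variable $\theta\in[0,1]$ is near a prescribed endpoint. Small alternating forces along a curve of equilibria also drive the infinite-dimensional examples of Ref. 10. Here the interaction between $t$ and $\theta$ must be produced by finitely many scalar terms.

**Coupling Problems.** Consider a smooth problem (1) whose variables are
$$\xi_1=t\in[-1,1],\qquad \xi_2=t+s\in[-2,2],\qquad\theta\in[0,1],$$
and a vector $\zeta$. We call it a *coupling of order $q$* if the following conditions hold.

(C1) For fixed $(t,\theta)$, the objective is strongly convex on the feasible set, uniformly in $(t,\theta)$.

(C2) For every $(\xi_1,\xi_2,\theta)$, the minimum over $\zeta$ is attained at a point that depends smoothly on these variables, and its value is a smooth function $W(\theta,s)$.

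(C3) For $\theta\in[0,1]$ and $|s|\le3$,
$$W(\theta,0)=W_s(\theta,0)=0,\qquad W_{ss}\ge1/C,\qquad W_\theta=-h(\theta,s)\,s^q,\qquad 1/C\le h\le C. \tag{19}$$

The intervals for $\zeta$ will always be taken so large that the minimizers in (C2) are interior. We construct couplings by prescribing the dual function and taking conjugates.

**Lemma 4.1.** Let $q\ge2$, and let $\tau_1,\dots,\tau_q$ be distinct, nonzero, and not all of the same sign. Then there is a coupling of order $q$ with the constraints
$$\sum_{i=1}^q\zeta_i=\theta,\qquad\sum_{i=1}^q\tau_i\zeta_i=\xi_2-\xi_1, \tag{20}$$
whose objective does not involve $\xi_1$ or $\xi_2$.

**Proof.** Choose $\omega_i>0$ with $\sum\omega_i=1$ and $\sum\omega_i\tau_i=0$, and put $\sigma=\sum\omega_i\tau_i^2$. By solving a Vandermonde system, choose $d_i$ so that, for some $e_1,e_2$,
$$\sum_i d_i(\lambda+\tau_i\mu)^{q+1}=e_1\lambda^{q+1}+\lambda\mu^q+e_2\mu^{q+1}.$$
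Let $\chi$ be smooth, with compact support, and equal to $\eta^{q+1}$ on a large interval. For small $\epsilon>0$, put
$$p_i(\eta)=\omega_i\eta^2/2+\epsilon d_i\chi(\eta),\qquad Q(\lambda,\mu)=\sum_ip_i(\lambda+\tau_i\mu).$$
The convex conjugate $g_i$ of $p_i$ is smooth, and $g_i''=1/\omega_i+O(\epsilon)$. The minimum $G(\theta,s)$ of $\sum g_i(\zeta_i)$ subject to (20) is the convex conjugate of $Q$.

Take the objective $\sum g_i(\zeta_i)-G(\theta,0)$. Then (C1) and (C2) hold, with $W=G(\theta,s)-G(\theta,0)$, and $W_{ss}=1/\sigma+O(\epsilon)$.

The vector $(\lambda,\mu)=\nabla G(\theta,s)$ differs from $(\theta,s/\sigma)$ by $O(\epsilon)$. For the values of $(\theta,s)$ in (C3), it therefore lies in a region where
$$Q=Q_1(\lambda)+\sigma\mu^2/2+\epsilon e_2\mu^{q+1}+\epsilon\lambda\mu^q,\qquad Q_1''=1+O(\epsilon).$$
The equation $\nabla Q=(\theta,s)$ gives
$$\theta=Q_1'(\lambda)+\epsilon\mu^q,\qquad s=\mu(\sigma+O(\epsilon)).$$
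For $s=0$, we get $W_s=\mu=0$ and $\lambda=\lambda_0$, where $Q_1'(\lambda_0)=\theta$. In general,
$$W_\theta=\lambda-\lambda_0=-\epsilon\mu^q(1+O(\epsilon)).$$
This proves (19). □

**Lemma 4.2.** There are couplings of order three, with $A$ in general position, for $m=3$, $n=18$, and for $m=12$, $n=15$.

**Proof.** The fourth powers of fifteen generic linear forms in three variables span the quartic forms. By differentiation, their lower powers span the forms of lower degree.

For $m=12$, let the twelve coordinates of $\zeta$ be generic linear forms in $(\xi_1,\xi_2,\theta)$. Every polynomial of degree at most four in $(\xi_1,\xi_2,\theta)$ is then a separable function of the fifteen variables. Take $W=10s^2-\theta s^3$. Any three of the fifteen forms are independent, which is equivalent to general position of $A$.

For $m=3$, use the constraint
$$\sum_{i=1}^{15}\zeta_ib_i=(\theta,\ \xi_2-\xi_1,\ \xi_1+\xi_2),\qquad b_i\in R^3 .$$
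Consider the tuples $(b_i)$ for which $\lambda_1^2+\lambda_2^2+4\lambda_3^2$ is interior to the cone generated by the forms $(b_i\cdot\lambda)^2$. They form an open set. This set is nonempty: take any tuple whose squares span the quadratic forms, and change coordinates so that the sum of the squares is the given form.

Choose a generic tuple in this set. Then $A$ is in general position, and there are $\omega_i>0$ and $d_i$ with
$$\sum\omega_i(b_i\cdot\lambda)^2=\lambda_1^2+\lambda_2^2+4\lambda_3^2,\qquad\sum d_i(b_i\cdot\lambda)^4=\lambda_1\lambda_2^3 .$$
Define $p_i$ and $g_i$ as in Lemma 4.1, with $q=3$. On the bounded set of interest, the minimum of $\sum g_i(\zeta_i)$ equals $G(\theta,s)+(\xi_1+\xi_2)^2/8$, where $G$ is as in that lemma with $\sigma=1$ and $e_1=e_2=0$. Take the objective
$$\sum g_i(\zeta_i)-G(\theta,0)-(\xi_1^2+\xi_2^2)/4 .$$
Then $W=G(\theta,s)-G(\theta,0)-s^2/8$, so $W_{ss}=3/4+O(\epsilon)$ and (19) holds. For $\epsilon=0$ and fixed $(t,\theta)$, the objective is a strongly convex quadratic on the feasible set. Hence (C1) holds for small $\epsilon$. □

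**Barriers.** Let $\beta$ be smooth, with $0\le\beta\le1$, with support in $[1.1,1.4]$, and with $\beta=1$ on $[1.2,1.3]$. For a large integer $j_0$, put
$$\psi(t)=\sum_{j\ge j_0}(-1)^j2^{-j^2}\beta(2^jt),\qquad\Psi(t)=\int_0^t\psi,\qquad w(t)=e^{-1/|t|},$$
with $w(0)=0$. These functions are smooth, and all their derivatives vanish at zero.

Take a coupling of order $q=2$ or $q=3$, and add $\Psi(\xi_2)-\Psi(\xi_1)$ to its objective. For large $j_0$, condition (C1) is preserved. The minimum for fixed $(t,\theta)$ becomes
$$U(t,\theta)=\min_s\{\Psi(t+s)-\Psi(t)+W(\theta,s)\}.$$
The function in braces has derivative $\psi(t)$ at $s=0$, and its second derivative lies in $[1/C,C]$. Its minimizer is therefore $-\psi(t)$ times a factor in $[1/C,C]$. It is interior, and it depends smoothly on $(t,\theta)$.

Thus $U=0$ where $\psi=0$. Also, by (19), $U_\theta$ is $-(-\psi(t))^q$ times a factor in $[1/C,C]$. For $2^{-j}\le t\le2^{1-j}$, the function $U(t,\cdot)$ is consequently smallest at an endpoint $\bar\theta_j$ of $[0,1]$:

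- for $q=2$, we have $\bar\theta_j=1$ for all $j$;
- for $q=3$, we have $\bar\theta_j=0$ for even $j$ and $\bar\theta_j=1$ for odd $j$.

Let $\bar U(t)=\min_\theta U(t,\theta)$. Near each $t\ne0$, this function coincides with $U(t,0)$ or with $U(t,1)$. Both of these are smooth and vanish for $t\le0$. Hence $\bar U$ is smooth.

Finally, add $w(\xi_1)-\bar U(\xi_1)$ to the objective. The resulting function $f$ is smooth and separable. Let $\hat x(t,\theta)$ be its minimizer for fixed $(t,\theta)$, and let $E=w+U-\bar U$ be the minimum value. We have the following properties.

(E1) $E(t,\theta)=w(t)$ where $\psi(t)=0$.

(E2) For $2^{-j}\le t\le2^{1-j}$, we have $E(t,\bar\theta_j)=w(t)$. As $\theta$ moves away from $\bar\theta_j$, the function $E$ increases at a rate between $|\psi(t)|^3/C$ and $C|\psi(t)|$.

(E3) $E(t,\theta)\le f(x)\le E(t,\theta)+C\operatorname{res}(x)^2$ on $X$.

Here $\operatorname{res}(x)$ is the least norm of a vector $u$ such that $\nabla f(x)-u$ has a nonnegative inner product with every tangent direction of $X$ at $x$. Property (E3) follows from (C1).

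The stationary points are exactly the points $\hat x(0,\theta)$, which form an arc of global minima. Indeed, by (C1) a stationary point has the form $\hat x(t,\theta)$, and $(t,\theta)$ is then stationary for $E$. By (E1) and (E2), this requires $E(t,\theta)=w(t)$. Since $E-w\ge0$, and $E=w$ near $t=\pm1$, we get $E_t=w'(t)$. If $t\ne0$, moving $t$ toward zero is a descent direction.

**Behavior of the Iterates.** The next lemma applies to more than iteration (3). Suppose that feasible points $x_k$ and numbers $V_k$, $r_k\ge0$ satisfy, for some $B\geq1$,

$$\begin{aligned}V_k-V_{k+1}&\ge r_k^2/B,& f(x_k)&\le V_k\le f(x_k)+Br_k^2,\\ \operatorname{res}(x_k)&\le Br_k,& |x_{k+1}-x_k|&\le B(r_k+r_{k+1}).\end{aligned} \tag{21}$$

By (4), every run satisfies (21), whatever the size of $\gamma_2$. Rescaling the variables changes only $B$.

**Lemma 4.3.** For each $B$, there is a $\bar t>0$ with the following property. If (21) holds, $t_0>0$, $V_0\le t_0^4$, and $V_0<w(\bar t)$, then $t_k\to0$, and there are indices $k_j\to\infty$ with $\theta_{k_j}-\bar\theta_j\to0$.

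**Proof.** Since $w(t_k)\le V_k\le V_0$, we have $|t_k|<\bar t$. Put $E_k=E(t_k,\theta_k)$. By (E3) and (21), $V_k\le E_k+Cr_k^2$. Hence there is an $\eta\in(0,1)$ such that, for each $k$,
$$V_k\le2E_k\qquad\text{or}\qquad V_{k+1}\le(1-\eta)V_k. \tag{22}$$

We show by induction that $t_k>0$ and $V_k\le t_k^4$. If these hold for $k$, then $r_k^2$ and $r_{k+1}^2$ are at most $Bt_k^4$, and so
$$|t_{k+1}-t_k|\le Ct_k^2. \tag{23}$$
For small $\bar t$, this gives $t_{k+1}>0$ and $t_{k+1}^4\ge(1-\eta)t_k^4$. Also $2E_k\le(1-\eta)t_k^4$, because $w$ and $\psi$ vanish to infinite order at zero. Either alternative in (22) now yields $V_{k+1}\le t_{k+1}^4$.

Since $r_k\to0$, all cluster points are stationary, and therefore $t_k\to0$.

Let $j$ be large. By (23), while $t_k$ first crosses the interval $[1.5\cdot2^{-j},\,2^{1-j}]$, it stays there for at least $2^j/C$ consecutive steps. On this interval, $E_k=w(t_k)\le\exp(-2^{j-1})$. By (22), from the end of these steps onward,
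$$V_k\le C\exp(-2^j/C).$$
By (23), there is a later index $k_j$ with $2^jt_{k_j}\in[1.2,1.3]$. At this index, (E2) gives
$$|\theta_{k_j}-\bar\theta_j|\le C\,2^{3j^2}\exp(-2^j/C),$$
which tends to zero. □

Now consider a run with $|y_0-\hat x(t,\theta)|<t^3$, where $t>0$ is small and $\theta\in[0,1]$. Then $V_0\le Ct^6$ and $r_0\le Ct^3$, so $t_0\ge t/2$ and Lemma 4.3 applies. These starting points form an open set whose closure contains the arc of minima.

For $q=2$, every such run has $\hat x(0,1)$ as a cluster point, so all other points of the arc are unstable. For $q=3$, both ends of the arc are cluster points. Since the steps tend to zero, the cluster set is connected and is the whole arc. Thus *a coupling of order two yields an unstable global minimum, and a coupling of order three yields an oscillatory problem*.

**Proof of Proposition 2.2.** For part (i), let $q=2$ if there are four column lines, and $q=3$ if there are more. Keep the two parallel columns and one column from each of $q+1$ other lines. Fix all remaining variables at zero, and take $b=0$.

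Row operations and rescaling of the variables turn the parallel pair into $(0,1)$ and $(0,-1)$, and the other columns into vectors $(1,\tau)$ with distinct $\tau$. A further row operation moves an intermediate value of $\tau$ to zero. After a change of sign of the corresponding variable, the constraints are (20). Part (i) now follows from Lemma 4.1, and part (ii) from Lemma 4.2.

For part (iii), consider the problem
$$\begin{aligned}&\text{minimize}\quad\big[w(t)-\psi(t)^2/2-\min\{\psi(t),0\}\big]-\theta^2/2+\zeta^2/2,\\&\text{subject to}\quad\zeta-\theta-\psi(t)=0,\quad t\in[-1,1],\quad\theta\in[0,1],\quad\zeta\in[-2,2].\end{aligned}$$
The function $\min\{\psi,0\}$ is smooth, being the part of the series for $\psi$ with odd $j$. The feasible set is parametrized smoothly by $(t,\theta)$, and on it
$$f=E=w(t)+\theta\psi(t)-\min\{\psi(t),0\}.$$
Properties (E1)–(E3) hold with alternating $\bar\theta_j$. The description of the stationary points and Lemma 4.3 apply without change. □

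The failure is not peculiar to (3). Put $s_k=|x_k-x_{k-1}|$, and consider any feasible sequence that satisfies the descent conditions of Ref. 4,
$$f(x_k)+\sigma s_k^2\le f(x_{k-1}),\qquad\operatorname{res}(x_k)\le Cs_k ,$$
with $\sigma>0$. It satisfies (21) for $k\ge1$, with $V_k=f(x_k)+\sigma s_k^2/2$ and $r_k=s_k+s_{k+1}$. In our oscillatory examples, no such sequence converges if it starts at $\hat x(t,\theta)$ with $t>0$ small enough, depending on $\sigma$ and $C$.

**Proof of Proposition 2.3.** For $m=2$, use Lemma 4.1, but replace $\xi_2-\xi_1$ in (20) by a single variable $s\in[-1,1]$. No two of the $q+2$ columns are then parallel. Add to the objective the term $e(s)-W(1,s)$, where
$$e(s)=Ls^q\sin^2(\pi\log_2|s|),\qquad e(0)=0 .$$
The $i$th derivative of $e$ is $O(|s|^{q-i})$, so $e$ has the required smoothness. The minimum over $\zeta$ is $D(\theta,s)+e(s)$, where $D=W(\theta,s)-W(1,s)$. Since $q$ is even, (19) gives
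$$0\le D\le C_0s^q,\qquad D_\theta<0\quad\text{for }s\ne0 .$$

For $n-m=2$, take instead $D=(1-\theta)s^q$. This polynomial is a separable function of any $q+2$ pairwise independent linear forms in $(\theta,s)$. Use such forms, including $\theta$ and $s$, as the variables, and again add $e(s)$.

In both cases, let $L>2^{q/2}C_0$. Let $\hat x(s)$ be the best feasible point with the given $s$ and with $\theta=1/2$. Then $\hat x(0)$ is a global minimum. Start at $y_0=\hat x(2^{-j})$, with $\alpha_k=c_k=\gamma_1$. We have $f(y_0)\le C_02^{-jq}$, while $f$ exceeds this number wherever $s=2^{-j-1/2}$.

The problem in (2) is convex, so $f\le f(y_k)$ on the segment from $y_k$ to $y_{k+1}$. Hence $s$ stays above $2^{-j-1/2}$. Every cluster point is stationary and has $s>0$, so it has $\theta=1$. Letting $j\to\infty$ shows that $\hat x(0)$ is unstable. □

## 5. Appendix: Ridge Sums in the Plane

**Definition 5.1.** A *ridge sum* on an open disc in $R^2$ is a function $F(p)=\sum_{i=1}^rF_i(\ell_i(p))$, where the $\ell_i$ are nonzero linear forms and the $F_i$ are smooth.

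Isolating one term of such a sum by differentiation, as we do below, is a standard device (see Ref. 11).

**Proposition 5.1.** Let a ridge sum $F$ vanish on a compact connected set $\Gamma$ with more than one point. Then there are a point $z\in\Gamma$ and a disc $S$ centered at $z$ for which one of the following holds:

(a) $|F|\le C|\nabla F|^\kappa$ on $S$, for some $1<\kappa\le2$;

(b) $\Gamma\cap S$ lies on a line with direction $\nu\ne0$, and $\nu\cdot\nabla F=0$ on $S$.

**Proof.** Suppose first that $F$ vanishes to finite order at some point of $\Gamma$. Let $d\ge1$ be the least such order, attained at $z_0$. Some partial derivative $t$ of $F$, of order $d-1$, vanishes on $\Gamma$ and has a nonzero gradient near $z_0$. Complete it to smooth local coordinates $(\theta,t)$.

Every neighborhood of $z_0$ contains a connected subset of $\Gamma$ with more than one point. Hence $\Gamma$ contains an interval of the axis $t=0$, on which $F$ vanishes to order exactly $d$. Near an interior point $z$ of this interval, $F=t^dH$, with $H$ smooth and $H(z)\ne0$. Thus
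$$|F|\le C|t|^d,\qquad|\nabla F|\ge|t|^{d-1}/C,$$
and (a) holds with $\kappa=1+1/d$.

Suppose now that all derivatives of $F$ vanish on $\Gamma$. By merging terms, assume that no two of the $\ell_i$ are proportional. Fix $i$. Differentiate $F$ once along the kernel of each of the other forms, and once in a direction outside the kernel of $\ell_i$. The result is a nonzero multiple of $F_i^{(r)}(\ell_i(p))$. Therefore $F_i$ is a polynomial on the interval $\ell_i(\Gamma)$.

Choose $z\in\Gamma$ so that
$$M=\{i\mid\ell_i(z)\in\operatorname{int}\ell_i(\Gamma)\}$$
has as many elements as possible. On a small disc $S$ about $z$, the terms with $i\in M$ are polynomials. By maximality, the forms $\ell_i$ with $i\notin M$ are constant on $\Gamma\cap S$.

If $M$ contains all indices, then $F$ is a polynomial on $S$ whose derivatives all vanish at $z$. So $F=0$ on $S$, and (a) holds.

Otherwise, $\Gamma\cap S$ lies on a line. It has more than one point, so the direction $\nu$ of this line satisfies $\ell_i(\nu)=0$ for every $i\notin M$. Then $\nu\cdot\nabla F$ is a polynomial on $S$ whose derivatives all vanish at $z$, and (b) holds. □
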